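# UNIFORM BOUNDEDNESS AND STABILITY OF BREGMAN PROJECTION METHODS WITH SEPARABLE KERNELS FOR INCONSISTENT POLYHEDRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bregman projections onto polyhedra in $\mathbb R^d$ that need not have a common point. The kernel is any sum of differentiable strictly convex functions of the individual coordinates. Suppose that the normals of the polyhedra lie in a fixed finite set, and that the polyhedra and the starting point are within distance $\rho$ of a point $z$. We prove that every product of projections and under-relaxed projections then stays within distance $M\rho$ of $z$. The constant $M$, which is not computed, depends only on the normals. In particular, it is the same for all such kernels. We deduce that the cyclic Halpern–Mann method finds the Bregman projection of its anchor onto a nonempty intersection of polyhedra up to an error proportional to the data error, again uniformly in the kernel. Without separability, cyclic projections onto four lines in the plane can be unbounded. The method also gives boundedness and persistence for weakly reversible reaction networks whose activities are arbitrary increasing bijections of $(0,\infty)$.

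**Keywords and Phrases:** Bregman projection, common fixed point, bilevel variational inequality, inconsistent constraints, Meshulam's theorem, separable kernel.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 65K10, 90C25, 92C42.

## 1. Introduction

Consider nonempty closed convex sets $C_1,\dots,C_N\subset\mathbb R^d$ and a differentiable strictly convex function $f$, called the kernel. Let $\Pi_{C_i}$ be the corresponding Bregman projections and put $\Xi=\bigcap_iC_i$. Two problems are associated with these data:

(i) The *Common Fixed-point Problem* (CFPP) for the mappings $\Pi_{C_i}$ asks for a point of $\Xi$.

(ii) The *bilevel problem* with anchor $u$ asks for $\hat u\in\Xi$ such that $\langle\nabla f(\hat u)-\nabla f(u),v-\hat u\rangle\ge0$ for all $v\in\Xi$, that is, for $\hat u=\Pi_\Xi u$.

The classical method for (i) is Bregman's iteration $x_{n+1}=\Pi_{C_{i_n}}x_n$ [5]; see [2] for arbitrary orders of projection. Ceng, Rehman, Ghosh, Yao and Zhao [6] treated a version of (ii) in $p$-uniformly convex and uniformly smooth Banach spaces, with $f=\|\cdot\|^p/p$ and with additional split and pseudomonotone constraints. When only the projections are present and inertia is switched off, their method is the following.

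**Algorithm 1.1** (Special case of [6, Algorithm 3.1]). Let $i_n$ run cyclically through $1,\dots,N$, and compute
$$\nabla f(v_n)=\beta_n\nabla f(x_n)+(1-\beta_n)\nabla f(\Pi_{C_{i_n}}x_n),\qquad \nabla f(x_{n+1})=\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(v_n).$$

Their theorem assumes $\Xi\ne\emptyset$ and says that the iterates converge to $\Pi_\Xi u$ exactly when they are bounded. Like most results of this kind, it rests on the Bregman distance to a point of $\Xi$. That distance gives bounds which depend on the kernel. It gives nothing once an error in the data, however small, has made $\Xi$ empty. It is therefore natural to ask whether the iterates remain bounded in that case, and whether they still approach the intended solution.

For the Euclidean kernel and polyhedral sets, boundedness is a classical theme. It appears in the perceptron cycling theorem [4], in the theorem of Aharoni, Duchet and Wajnryb on hyperplanes [1], and in Meshulam's theorem on affine subspaces [12]. Recent extensions are in [3, 13]. For Bregman methods, inconsistent problems have been approached through proximity functions and special step sizes [10, 17]. We know of no general boundedness theorem for products of the projections themselves, even for $f=\sum_j|x_j|^p/p$ with $p\neq2$. A different classical result, due to Stewart [15] and Todd [16], bounds a *single* weighted least squares projection uniformly over all diagonal weights.

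We prove one theorem containing both phenomena. For polyhedra in $\mathbb R^d$ with normals in a finite set, and for kernels $f(x)=\sum_jf_j(x_j)$, we obtain the following.

1. Arbitrary products of projections, Mann steps and Halpern steps are bounded, with a constant that depends only on the normals (Theorem 3.1). No growth, curvature or homogeneity condition is placed on the $f_j$.
2. If the sets are within Hausdorff distance $\delta$ of a consistent system with normals in the same finite set, then Algorithm 1.1 approaches the solution of the unperturbed bilevel problem up to a constant times $\delta$. The constant is independent of the kernel and of the admissible parameters (Theorem 3.2).

Example 4.1 shows that boundedness can fail for nonseparable kernels. We do not treat infinite dimensions or the nonlinear operators of [6].

The main tool is Lemma 3.1. It approximates every coordinatewise increasing map by the gradient of a polyhedral convex function. The tolerance depends on the slope, as in Cousin's covering lemma, and one finite set of slopes serves all such maps.

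For the exponential kernel, invariant regions of this kind underlie the work of Craciun, Nazarov and Pantea [9] on reaction networks and Craciun's approach to the global attractor conjecture [8]. As far as we recall, finite affine families with slope-dependent tolerances are also used for that case in a 2026 preprint of OpenAI on weakly reversible mass-action systems, which we have not been able to consult. We claim no priority for that device or for the exponential case. Our contribution is the treatment of all separable kernels with a single constant.

Section 2 collects notation and auxiliary facts. Section 3 contains the main theorems. Section 4 gives the counterexample and the application to reaction networks, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$ and $\mathbb B(z,\rho)$ for its closed balls. All distances refer to this norm.

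A *separable kernel* is a function $f(x)=\sum_jf_j(x_j)$ in which each $f_j:\mathbb R\to\mathbb R$ is differentiable and strictly convex. Its gradient is a homeomorphism onto a product of open intervals. For a nonempty closed convex set $C$, the point $\Pi_Cx$ is the unique minimizer over $y\in C$ of $f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. With $N_C$ denoting the normal cone,
$$y=\Pi_Cx\iff y\in C\ \text{ and }\ \nabla f(x)-\nabla f(y)\in N_C(y).\tag{2.1}$$

Let $\mathcal A$ be a finite set of vectors with $\|a\|_1=1$. An *$\mathcal A$-polyhedron* is a nonempty intersection of closed half-spaces with outer normals in $\mathcal A$. Each of its normal cones is generated by a subset of $\mathcal A$. We note that
$$a\in N_C(y),\ \|a\|_1=1\quad\Longrightarrow\quad\langle a,y-z\rangle\ge-\operatorname{dist}(z,C)\ \text{ for all }z.\tag{2.2}$$

**Lemma 2.1** (See [11]). There is $\kappa\in(0,1/2]$, depending only on $\mathcal A$, such that $\max_i\operatorname{dist}(y,C_i)\ge2\kappa\operatorname{dist}(y,\bigcap_iC_i)$ for all $y$ and all finite families of $\mathcal A$-polyhedra with a common point.

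Given a set $Z$, fix an ultrafilter on its finite subsets that contains $\{T:T\supset T_0\}$ for every finite $T_0\subset Z$. We call the resulting ultrapowers *ultrapowers along $Z$*.

**Lemma 2.2** (Łoś; see [7]). An ultrapower of an ordered field is an ordered field containing it. A first-order formula holds for finitely many elements of the ultrapower if and only if it holds for their representatives on a set of indices belonging to the ultrafilter.

A *polyhedral function* over an ordered field containing $\mathbb R$ is a maximum of finitely many affine functions $\langle r,\cdot\rangle+w_r$ with slopes $r\in\mathbb R^d$. A slope is *active* at $\theta$ if its affine function attains the maximum there.

The rest of this section is one-dimensional. Here and in Lemma 3.1, every definition or statement about the right side of a point includes its mirror image for the left side.

Let $\mathbb K\supset\mathbb R$ be an ordered field and let $g:\mathbb R\to\mathbb K$ be strictly increasing. We call $g(v)-g(u)$ the *mass* of $[u,v]$. We need a convex function whose slope at $g(t)$ is $t$, and we construct it in the ultrapower $\mathbb L$ of $\mathbb K$ along $\mathbb R$.

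For $T=\{t_1<\dots<t_n\}$, put $m_i=(t_i+t_{i+1})/2$. Let $F^T:\mathbb K\to\mathbb K$ be the convex piecewise affine function with $F^T(0)=0$, successive slopes $t_1,\dots,t_n$ and breakpoints $g(m_i)$. For $t=t_i$ with $1<i<n$, its interval of slope $t$ is $[g(m_{i-1}),g(m_i)]$. In the ultrapower we obtain a convex function $F:\mathbb L\to\mathbb L$ which, for each real $t$, has slope $t$ on an interval $[g^-(t),g^+(t)]$. By construction, $g^-(t)<g(t)<g^+(t)<g^-(s)$ for $t<s$, and
$$c\in\mathbb K,\quad c\le g(s)\ \text{ for all }s>t\quad\Longrightarrow\quad c\le g^+(t).\tag{2.3}$$

Put $\ell_t(\theta)=F(g(t))+t(\theta-g(t))$ and $D(t,\theta)=F(\theta)-\ell_t(\theta)\ge0$. Convexity gives, for $t<u<s$,
$$(u-t)(g(s)-g(u))\le D(t,g(s))-D(t,g(u))\le(s-t)(g(s)-g(u)).\tag{2.4}$$

For a compact interval $J=[\alpha,\beta]$, possibly a point, put $\Theta(J)=[g^-(\alpha),g^+(\beta)]$. Let $F_J$ equal $F$ on $\Theta(J)$, equal $\ell_\alpha$ to its left, and equal $\ell_\beta$ to its right. The difference quotients of $F_J$ lie between $\alpha$ and $\beta$, and
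$$\ell_t\le F_J\le F_{J'}\le F\qquad(t\in J\subset J').$$
For $\theta\in\Theta(J)$, define its real position by $x(\theta)=\sup\{t\in\mathbb R:g(t)\le\theta\}\in J$.

Each real point has a left and a right *germ*. The *inner germs* of $[\alpha,\beta]$ are the right germs at the points of $[\alpha,\beta)$ and the left germs at the points of $(\alpha,\beta]$. A positive $c\in\mathbb K$ *controls* the right germ at $t$ if there are $s>t$ and a positive integer $m$ such that
$$D(t,g(s))-D(t,g(u))\le mc\qquad\text{for all }u\in(t,s).$$
This property survives if $c$ is increased or multiplied by a positive real number. By (2.4), the mass of an interval controls all its inner germs.

**Lemma 2.3.** Let $c\in\mathbb K$ be positive.

(i) If $D(t,g(s))-D(t,g(u))\le c$ for all $u\in(t,s)$, then $D(t,g(s))\le2c$.

(ii) If $c$ controls the right germ at $t$, there is $s>t$ such that $D(t,\cdot)\le c$ on $\Theta([t,s])$ and $c$ controls all inner germs of $[t,s]$.

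(iii) If $c$ controls all inner germs of $J$, there is a finite $T\subset J$ with $F_J-c\le\max_{t\in T}\ell_t\le F_J$.

*Proof.* (i) Let $t,s\in T$ and write $m_i'=\min\{m_i,s\}$. The representative of $D(t,g(s))$ at $T$ is
$$\sum_{t<t_i\le s}(t_i-t)\bigl(g(m_i')-g(m_{i-1})\bigr).$$
Since $t_i-t\le2(m_{i-1}-t)$, the first inequality in (2.4) and telescoping bound this sum by $2c$.

(ii) There is $s'>t$ such that $D(t,g(s'))-D(t,g(u))\le c/2$ for all $u\in(t,s')$. Otherwise we could add arbitrarily many consecutive increments larger than $c/2$, contrary to control. By (i), every $s\in(t,s')$ has the first property. By (2.4), the mass of $[u,s']$ is at most $c/(u-t)$, which gives the second.

(iii) By (ii), each $t\in J$ has a compact interval neighborhood $J_t$ in $J$ with $D(t,\cdot)\le c$ on $\Theta(J_t)$. Choose finitely many $t$ such that the relative interiors of the $J_t$ cover $J$, and add the ends of $J$. The corresponding sets $\Theta(J_t)$ cover $\Theta(J)$. Outside $\Theta(J)$, one of the ends gives equality. ∎

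## 3. Main results

We use the following conditions.

(C1) $f$ is a separable kernel on $\mathbb R^d$.

(C2) $\mathcal A$ is a finite set of vectors with $\|a\|_1=1$, and $C_1,\dots,C_N$ are $\mathcal A$-polyhedra. Their intersection may be empty.

(C3) There are $\delta\ge0$ and $\mathcal A$-polyhedra $C_1^0,\dots,C_N^0$ such that the Hausdorff distance between $C_i$ and $C_i^0$ is at most $\delta$, and $\Xi:=\bigcap_iC_i^0\ne\emptyset$.

Condition (C3) is not needed for boundedness. A split constraint $\mathcal Tx\in Q$, with $\mathcal T$ a fixed matrix and $Q$ a polyhedron, is included by taking $C_i=\mathcal T^{-1}Q$ when this set is nonempty.

**Algorithm 3.1.**

*Initialization:* Choose $x_1$, a bounded sequence of anchors $u_n$, indices $i_n\in\{1,\dots,N\}$, and parameters $\alpha_n\in[0,1)$ and $\beta_n\in[0,1]$.

*Step 1.* Define $v_n$ by $\nabla f(v_n)=\beta_n\nabla f(x_n)+(1-\beta_n)\nabla f(\Pi_{C_{i_n}}x_n)$.

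*Step 2.* Define $x_{n+1}$ by $\nabla f(x_{n+1})=\alpha_n\nabla f(u_n)+(1-\alpha_n)\nabla f(v_n)$, and repeat.

The analysis rests on the next lemma. The function $\omega$ in it need not be continuous or bounded away from zero.

**Lemma 3.1.** Let $I=[-1,1]^d$ and let $\omega:I\to(0,\infty)$. There is a finite set $\Lambda\subset I$ with the following property. For all strictly increasing $g_1,\dots,g_d:\mathbb R\to\mathbb R$, there is a real polyhedral function with slopes in $\Lambda$ such that
$$\|x-r\|<\omega(r)$$
whenever $x\in I$ and $r$ is active at $(g_1(x_1),\dots,g_d(x_d))$.

*Proof.* Suppose that every finite $\Lambda\subset I$ fails for some functions $g_j^\Lambda$. Let $\mathbb K$ be the ultrapower of $\mathbb R$ along $I$. The $g_j^\Lambda$ define strictly increasing maps $g_j:\mathbb R\to\mathbb K$, and we apply Section 2 to each of them. We drop the index $j$ when only one coordinate is involved.

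A *box* is a product $J=\prod_jJ_j\subset I$ of compact intervals, possibly degenerate. Its ends and inner germs are those of the $J_j$. We define $\Theta(J)$ and $x(\theta)$ coordinatewise, and $F$, $F_J$, $\ell_r$ by summing over the coordinates. Let $\mathcal H(J)$ be the nonempty set of positive $c\in\mathbb K$ that control all inner germs of $J$.

Call a polyhedral function over $\mathbb L$ with slopes in $I$ *accurate* at $\theta\in\Theta(I)$ if $\|x(\theta)-r\|<\omega(r)$ for every active slope $r$. No such function is accurate on all of $\Theta(I)$. Indeed, suppose one were, with set of slopes $\Lambda_0$. There would then exist intercepts such that, for every $\theta\in\prod_j[g_j(-1),g_j(1)]$, each active $r\in\Lambda_0$ satisfies
$$g_j(r_j-\omega(r))<\theta_j<g_j(r_j+\omega(r))\qquad(1\le j\le d).$$
This is a first-order statement with finitely many parameters in $\mathbb K$. By Lemma 2.2, used twice, it would hold for $g^\Lambda$ with some $\Lambda\supset\Lambda_0$, contrary to the choice of $g^\Lambda$.

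We now describe partial solutions. A *pair* $(A,b)$ consists of a box $A$ and a number $b\in\mathcal H(A)$. Write $(A',b')\prec(A,b)$ if $A'\subset A$, $b'\notin\mathcal H(A)$, and the mass between corresponding ends of $A'$ and $A$ is at least $b'$ whenever these ends differ. A *chain* is a nonempty set of pairs in which any two distinct members are comparable.

A *layer* for $(A,b)$ is a quadruple $(W,c,O,X)$. Here $W$ is polyhedral with slopes in $A$, the *level* $c\in\mathcal H(A)$ satisfies $3c\le b$, the *core* $O\subset\mathbb R^d$ is open, and $X\subset\mathbb R^d$ is compact. We require, for $\theta\in\Theta(A)$, that

- $W(\theta)\le F(\theta)+3c$;
- $W(\theta)\ge F(\theta)+c$ if $x(\theta)\in O$;
- $W$ is accurate at $\theta$ if $W(\theta)\ge F(\theta)$ and $x(\theta)\notin X$.

A *system* on a chain is a finite set of layers for its members such that, for each layer $(W,c,O,X)$, the set $X$ is covered by cores of layers of the system with level greater than $3c$. A finite union of systems is a system. A chain is *resolved* if the cores of some system on it cover the box of one of its members. We derive a contradiction in four claims.

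**Claim 1.** There is an unresolved chain that is maximal under inclusion.

Take $b\in\mathcal H(I)$ and suppose that the chain $\{(I,b)\}$ is resolved. Let $W$ be the maximum of the functions in a resolving system. Then $W>F$ on $\Theta(I)$. If a layer attains this maximum at $\theta$, then $x(\theta)$ is outside its set $X$, since otherwise another layer would have a larger value. Thus $W$ is accurate on $\Theta(I)$, which is impossible.

So an unresolved chain exists. A system involves only finitely many pairs, and Zorn's lemma proves the claim.

Fix a maximal unresolved chain $\mathcal C$. Put
$$B=\bigcap_{(A,b)\in\mathcal C}A,\qquad\mathcal H=\bigcup_{(A,b)\in\mathcal C}\mathcal H(A),$$
and let $G$ be the union of all cores of all systems on $\mathcal C$. Every compact subset of $G$ is covered by the cores of one system. Since the boxes of the chain are nested and compact, $B\not\subset G$.

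Call a positive element of $\mathbb K$ *heavy* if it lies in $\mathcal H$, and *light* otherwise. Both classes are closed under sums and positive real multiples, and every light number is smaller than every heavy one.

If an end of $B$ differs from the corresponding end of a member $A$, then the mass between them is heavy. To see this, choose $(A',b')\in\mathcal C$ whose end lies strictly inside that of $A$. This pair precedes the pair of $A$, so the mass is at least $b'$.

A box $J\subset B$ is *admissible* if the mass between corresponding ends of $J$ and $B$ is heavy whenever they differ. A right end $\beta$ of $J$ is a *heavy end* if $g(s)-g(\beta)$ is heavy for all $s>\beta$. We say that $\theta_j$ lies *beyond* $\beta$ if $\theta_j>g^+(\beta)$. For real $\eta>0$, a point $\theta\in\Theta(I)$ is *$\eta$-close* to $J$ if, whenever some $\theta_j$ lies beyond an end of $J_j$, that end is heavy and is within $\eta$ of $x_j(\theta)$.

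Finally, a polyhedral function *serves* $J$ if its slopes lie in $J$ and there are $\eta>0$ and a compact $X\subset G$ such that it is accurate at every $\theta$ that is $\eta$-close to $J$ and has $x(\theta)\notin X$.

**Claim 2.** If $J$ is admissible and $\lambda\in\mathcal H(J)$ is light, then some $W$ with $F_J\le W\le F_J+\lambda$ serves $J$.

The pair $(J,\lambda/2)$ precedes all members of $\mathcal C$. By maximality, the enlarged chain has a system whose cores cover $J$. Call its layers for $(J,\lambda/2)$ new, and the others old. New levels are light and old levels are heavy. Hence the old layers form a system on $\mathcal C$, and their cores lie in $G$.

Let $X_0$ consist of the points of $J$ outside all new cores together with, for each new layer $(W,c,O,X)$, the points of $X$ outside all new cores of level greater than $3c$. This is a compact subset of $G$.

By Lemma 2.3(iii), there is a finite maximum $V$ of functions $\ell_r$, $r\in J$, with $V\ge F_J-\lambda/2$. Let $W_0$ be the maximum of $V$ and the functions of the new layers. An affine function of slope $r$ occurring in $W_0$ is at most $\ell_r+\lambda/2$, as evaluation at $(g_j(r_j))_j$ shows. Thus $|W_0-F_J|\le\lambda/2$.

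If $\bar\theta\in\Theta(J)$ and $x(\bar\theta)\notin X_0$, then $W_0(\bar\theta)>F(\bar\theta)\ge V(\bar\theta)$. The argument of Claim 1 shows that $W_0$ is accurate at $\bar\theta$.

Choose $\eta>0$ smaller than $\omega(r)$ for all slopes $r$ of $W_0$, and such that the closed $\eta$-neighborhood $X$ of $X_0$ lies in $G$. Let $\theta$ be $\eta$-close to $J$ with $x(\theta)\notin X$. Let $\bar\theta$ be its coordinatewise nearest point in $\Theta(J)$. Then $x(\bar\theta)\notin X_0$.

Suppose that $\theta_j$ lies beyond the right end $\beta$. By (2.3), $g^+(\beta)-g(\beta)$ exceeds every real multiple of $\lambda$. For a slope with $r_j<\beta$, we therefore have
$$F(\bar\theta)-\ell_r(\bar\theta)\ge(\beta-r_j)(g^+(\beta)-g(\beta))>\lambda.$$
So every slope active at $\bar\theta$ has $r_j=\beta$. Consequently these slopes maximize $\langle r,\theta-\bar\theta\rangle$ over $J$, and exactly the same slopes are active at $\theta$. By the choice of $\eta$, $W_0$ is accurate at $\theta$. Take $W=W_0+\lambda/2$.

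Call the right germ at $t$ a *barrier* if every interval $(t,s)$ contains a compact interval of heavy mass.

**Claim 3.** If $P$ is admissible and none of its inner germs is a barrier, then some $W$ serves $P$ and satisfies $F_P\le W\le F_P+c$ for every heavy $c$.

If $P=\{r\}$, take $W=\ell_r$. Otherwise light numbers exist. Call an inner germ of $P$ *critical* if no light number controls it. Every point of $P_j$ has punctured one-sided neighborhoods in $P_j$ whose compact subintervals have light mass. So there are only finitely many critical germs.

These germs cut each $P_j$ into consecutive intervals, called *pieces*, some of which may be points. A critical left germ at $t$ separates a piece with open right end $t$ from a piece with closed left end $t$. That closed end is heavy. We write all formulas for this orientation.

For each critical germ, fix a point $s<t$ in the open-ended piece such that $g(u)-g(s)$ is light for all $u\in(s,t)$. Choose these points so that the intervals $[s,t)$ of different germs in one coordinate are disjoint. Put
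$$\phi(\theta)=D(t,g(s))-D(t,\theta).$$
This function is nondecreasing for $\theta\le g(t)$. Since the germ is critical, both $\phi(g(u))$ and $g(u)-g(s)$ exceed any given light number when $u<t$ is near enough to $t$. On the other hand, (2.4) and Lemma 2.3(i) show that $D(t,g(s))$ is smaller than every heavy number.

The pieces of $P_j$ are arranged in a row. We can therefore assign to each piece a nonnegative integer *rank* and an *offset* $h\in\mathbb L$ such that, at each critical germ,
$$\operatorname{rank}(\text{open side})=\operatorname{rank}(\text{closed side})+1,\qquad h(\text{closed side})=h(\text{open side})+D(t,g(s)).$$
We give the first piece offset zero. A *cell* is a product of pieces. Its rank and offset are the sums of those of its factors.

We treat the finitely many ranks $k=0,1,\dots$ in turn, starting with $\mu_0=0$ and $\eta_{-1}=1$. Suppose that $\mu_k$, which is zero or light, and the real number $\eta_{k-1}>0$ have been chosen. For a light $\lambda_k$, define at each critical germ
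$$u_k=\sup\{u\in[s,t):g(u)-g(s)\le\lambda_k\}<t.$$
The *$k$-th truncation* of a piece is obtained by replacing each open end $t$ by the closed end $u_k$.

Take $\lambda_k$ at least as large as its predecessors, and so large that $\phi(g(u_k))>2\mu_k$ and $t-u_k<\eta_{k-1}$ at each critical germ. We also arrange that $\lambda_k$ controls all inner germs of all $k$-th truncations. On $[s,u_k]$ this follows from (2.4). The rest of the truncation lies in a fixed compact interval without critical inner germs. By Lemma 2.3(ii) and compactness, one light number controls all of those.

Choose a real $\epsilon_k>0$ with $2\epsilon_k\le t-u_k$ at all critical germs. By (2.3), $g^+(u_k)-g(s)\ge\lambda_k$, so $\phi(g^+(u_k))\ge2\epsilon_k\lambda_k$. Since also $\phi(g^+(u_k))>2\mu_k$,
$$\phi(g^+(u_k))>\mu_k+\epsilon_k\lambda_k.\tag{3.1}$$

For a cell $Q$ of rank $k$, let $J_Q$ be the product of the $k$-th truncations of its factors. This box is admissible, because a critical germ lies between each new end and the corresponding end of $P$. By Claim 2, some $W_Q$ serves $J_Q$ and satisfies
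$$F_{J_Q}\le W_Q\le F_{J_Q}+\epsilon_k\lambda_k.$$
Let $\eta_k\le\eta_{k-1}$ be a closeness parameter valid for all these cells and smaller than all the distances $t-s$. Finally, choose a light $\mu_{k+1}$ such that, at each critical germ,
$$\mu_{k+1}>\mu_k+\epsilon_k\lambda_k+\phi(g(t-\eta_k)).\tag{3.2}$$

When all ranks have been treated, put
$$W=\max_Q\bigl(W_Q+h(Q)+\mu_{\operatorname{rank}Q}\bigr),\qquad\eta=\min_k\eta_k.$$

To compare neighboring cells, let $J$ be the $k$-th truncation of the piece on the open side of a critical germ. Let $J'$ be any truncation of the piece on its closed side, and let $h,h'$ be the two offsets. Since $J'$ lies to the right of $J$,
$$F_{J'}+h'-F_J-h\ \text{ is nondecreasing and equals }\phi\text{ on }[g(s),g^+(u_k)].\tag{3.3}$$

Let $\theta$ be $\eta$-close to $P$, and let a cell $Q$ of rank $k$ attain the maximum at $\theta$. We exclude two cases.

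*Case 1.* A factor $Q_j$ has a closed end $t$ at a critical germ, and $x_j(\theta)<t-\eta_k$.

Replace $Q_j$ by its neighbor across $t$. The new cell has rank $k+1$, and $u_{k+1}>t-\eta_k$. By (3.3), the loss in coordinate $j$, offsets included, is at most $\phi(g(t-\eta_k))$. There is no loss in the other coordinates, since their truncations grow. By (3.2), the new cell has a larger value, a contradiction.

*Case 2.* Some $\theta_j$ lies beyond a truncation point $u_k$ of $J_Q$.

Consider every coordinate $i$ in which $\theta_i$ has passed the value $g(s)$ in the direction of an open end of $Q_i$. In each of them, replace $Q_i$ by its neighbor across that end. By (3.3), none of these coordinates gives a loss, and coordinate $j$ gives a gain of at least $\phi(g^+(u_k))$. In the remaining coordinates, the value of $F_J$ is the same for all truncations $J$ of the piece. By (3.1), the new cell has a larger value, again a contradiction.

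Hence $\theta$ is $\eta_k$-close to $J_Q$ for every maximizing cell $Q$. So $W$ serves $P$, with $X$ the union of the compact sets belonging to the $W_Q$.

It remains to compare $W$ with $F_P$. If $\theta_j$ lies between $g(s)$ and $g(t)$ at a critical germ, then all truncations $J$ of the piece containing $t$ satisfy $F_J(\theta_j)\ge F_{P_j}(\theta_j)-D(t,g(s))$. For any other $\theta_j$, some piece gives $F_J(\theta_j)=F_{P_j}(\theta_j)$ for all its truncations. Thus $|W-F_P|$ is bounded by a finite sum of light numbers and numbers $D(t,g(s))$. Twice this sum is smaller than every heavy number. Adding the sum to $W$ proves the claim.

**Claim 4.** Some point of $B\setminus G$ belongs to $G$, which is absurd.

Consider the boxes $S\subset B$ that meet $B\setminus G$ and in which each end either is the corresponding end of $B$ or has a barrier as its outward germ. The box $B$ is one of them. A one-sided limit of points carrying barriers carries a barrier on that side. So this class is closed under decreasing intersections, and it has a minimal member $S$.

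Fix $j$, and let $[p,q]$ be the smallest interval containing the $j$-th coordinates of the compact set $S\setminus G$. The set $Z_j$ of points carrying inner barriers of $S_j$ is closed. It misses $[p,q]$: for instance, a left barrier at $t\in[p,q]$ would allow us to replace $S$ by $S\cap\{x_j\ge t\}$.

Define $P_j$ as follows. If $Z_j$ has no point to the right of $q$, keep the right end of $S_j$. Otherwise put the right end strictly between $q$ and the first such point. Do the same on the left. Then $P=\prod_jP_j$ is admissible, has no inner barriers, and contains $S\setminus G$. Moreover, the compact set $Y=\overline{S\setminus P}$ lies in $G$.

Take $W$, $\eta$ and $X$ from Claim 3. Decrease $\eta$ so that the union $X'$ of $X$ and the closed $\eta$-neighborhood of $Y$ lies in $G$. Let $\mathcal S$ be a system whose cores cover $X'$. Choose a heavy $c$ such that $3c$ is smaller than all levels in $\mathcal S$, and such that
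$$3c<D(\beta,g(\beta+\eta))\tag{3.4}$$
at each right end $\beta$ of $S$ that differs from that of $B$, with the mirror condition at left ends. This is possible by (2.4), because these ends carry barriers.

Choose $(A,b)\in\mathcal C$ so far down the chain that $c\in\mathcal H(A)$ and every end of $A$ is within $\eta$ of the corresponding end of $B$. Require these two ends to be equal whenever some member of the chain shares that end with $B$. Replace $c$ by $\min\{c,b/3\}$.

By Lemma 2.3(ii), there is an open $O\supset P$ such that $F(\theta)-F_P(\theta)\le c$ whenever $\theta\in\Theta(A)$ and $x(\theta)\in O$. We verify that $(W+2c,c,O,X')$ is a layer for $(A,b)$. The first two requirements follow from $F_P\le W\le F_P+c$.

For the third, let $\theta\in\Theta(A)$ satisfy $W(\theta)+2c\ge F(\theta)$ and $x(\theta)\notin X'$. Then
$$F(\theta)-F_S(\theta)\le F(\theta)-F_P(\theta)\le3c.$$
Suppose that $\theta_j$ lies beyond an end of $S$. If this end differs from that of $B$, it is heavy, and (3.4) places $x_j(\theta)$ within $\eta$ of it. If it is the end of $B$, then it is not the end of $A$, and so no member of the chain shares it. The ends of the members then converge to it with heavy masses in between. So it is again heavy, and it is within $\eta$ of $x_j(\theta)$.

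Thus $\theta$ is $\eta$-close to $S$. Since $x(\theta)$ is not within $\eta$ of $Y$, no $\theta_j$ lies beyond an end of $P$ that differs from that of $S$. Hence $\theta$ is $\eta$-close to $P$, and $W$ is accurate at $\theta$.

Adding this layer to $\mathcal S$ gives a system. Therefore $P\subset G$, although $P$ meets $B\setminus G$. This proves the claim and the lemma. ∎

Fix a finite symmetric set $\mathcal A^*$ of vectors with $\|a\|_1=1$. Let it contain $\mathcal A$, the coordinate vectors, and generators for the intersection of each closed orthant with each cone generated by a subset of $\mathcal A$.

**Lemma 3.2.** For every $\epsilon\in(0,1/2]$ there is $\sigma=\sigma(\epsilon)\in(0,\epsilon]$, depending only on $\mathcal A$ and $\epsilon$, with the following property. For each separable kernel $f$, each $z$ and each $R>0$, there is a real polyhedral function $W$ such that:

(i) If $x\in\mathbb B(z,R)$ and $r$ is active at $\nabla f(x)$, then $\|x-z-Rr\|<\epsilon R$.

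(ii) For such $x,r$ and for $a\in\mathcal A^*$, the inequality $\langle a,x-z\rangle\ge-\sigma R$ implies $\langle a,r\rangle\ge0$.

(iii) $W$ attains its minimum exactly where the slope $0$ is active, and this is so on $\nabla f(\mathbb B(z,\sigma R))$.

(iv) If $C$ is an $\mathcal A^*$-polyhedron, $\operatorname{dist}(z,C)\le\sigma R$ and $\Pi_Cx\in\mathbb B(z,R)$, then $W(\nabla f(\Pi_Cx))\le W(\nabla f(x))$.

*Proof.* Let $\omega(r)$ be the minimum of $\epsilon$ and the nonzero numbers $|\langle a,r\rangle|/2$, $a\in\mathcal A^*$. Take $\Lambda$ from Lemma 3.1 and put $\sigma=\min_\Lambda\omega$. Applying that lemma to $g_j(t)=f_j'(z_j+Rt)$ gives $W$ and (i).

If $\langle a,r\rangle<0$, then
$$\langle a,x-z\rangle/R<\langle a,r\rangle+\omega(r)\le-\omega(r)\le-\sigma.$$
This proves (ii). Applied to the coordinate vectors and their negatives, (ii) forces $r=0$ for $x\in\mathbb B(z,\sigma R)$, and (iii) follows.

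For (iv), let $y=\Pi_Cx$ and let $r$ be active at $\nabla f(y)$. By (2.1), $\nabla f(x)-\nabla f(y)$ is a nonnegative combination of vectors $a\in\mathcal A^*\cap N_C(y)$. Each has $\langle a,r\rangle\ge0$, by (2.2) and (ii). Hence
$$W(\nabla f(x))\ge W(\nabla f(y))+\langle r,\nabla f(x)-\nabla f(y)\rangle\ge W(\nabla f(y)).\qquad∎$$

**Theorem 3.1.** Let $\mathcal A$ be as in (C2). There is $M\ge1$, depending only on $\mathcal A$, with the following property. For every separable kernel $f$, every $z\in\mathbb R^d$ and every $\rho>0$, there is a compact set $K$ such that

(i) $\mathbb B(z,\rho)\subset K\subset\mathbb B(z,M\rho)$;

(ii) $\nabla f(K)$ is a convex polytope;

(iii) $\Pi_C(K)\subset K$ for every $\mathcal A$-polyhedron $C$ that meets $\mathbb B(z,\rho)$.

Consequently, under (C1) and (C2), Algorithm 3.1 satisfies, for every $z$,
$$\sup_n\|x_n-z\|\le M\max\Bigl\{\|x_1-z\|,\ \sup_n\|u_n-z\|,\ \max_i\operatorname{dist}(z,C_i)\Bigr\}.\tag{3.5}$$
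The anchors may be omitted from (3.5) if all $\alpha_n$ vanish.

*Proof.* Use Lemma 3.2 with $\epsilon=1/2$ and $R=\rho/\sigma$. Put $M=1/(2\sigma)$ and
$$K=\{x\in\mathbb B(z,R):W(\nabla f(x))=\min W\}.$$
Parts (i) and (iii) of that lemma give $\mathbb B(z,\rho)\subset K\subset\mathbb B(z,R/2)$. The set $\nabla f(K)$ is the intersection of a polyhedron with a product of compact intervals, which proves (ii).

Let $x\in K$ and let $C$ be as in (iii). The set $C'=C\cap\mathbb B(z,R)$ is an $\mathcal A^*$-polyhedron meeting $\mathbb B(z,\rho)$. By Lemma 3.2(iv), $y=\Pi_{C'}x$ lies in $K$. In particular, $y$ is interior to $\mathbb B(z,R)$, so $N_{C'}(y)=N_C(y)$. By (2.1), $y=\Pi_Cx$. This proves (iii), and (3.5) follows by induction. ∎

Under (C1), each projection onto an $\mathcal A$-polyhedron is continuous: it is locally bounded by Theorem 3.1 and has a closed graph by (2.1). We next locate the points to which an orbit without anchors can return.

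**Lemma 3.3.** Assume (C1)–(C3). There is $M_1\ge1$, depending only on $\mathcal A$ and $N$, with the following property. Let $(y_n)$ satisfy the recursion of Algorithm 3.1 with $\alpha_n=0$ and $\bar\beta:=\sup_n\beta_n<1$. Suppose that either $n\in\mathbb N$ and every index is used infinitely often, or $n\in\mathbb Z$ and the indices are used cyclically. If every neighborhood of $\bar y$ contains $y_n$ for infinitely many $n$, then $\operatorname{dist}(\bar y,\Xi)\le M_1\delta$.

*Proof.* Let $\nu$ be the least absolute value of a nonzero coordinate of a vector in $\mathcal A^*$. With $\kappa$ from Lemma 2.1, put
$$\epsilon=\frac{\nu\kappa}{2M(3M)^N},\qquad\sigma=\sigma(\epsilon),\qquad M_1=\frac1{2M\sigma}.$$
Suppose that $\Delta=\operatorname{dist}(\bar y,\Xi)>M_1\delta$. Let $z\in\Xi$ be nearest to $\bar y$, put $R=2M\Delta$, and take $W$ from Lemma 3.2. Then $\delta<\sigma R\le\epsilon R<\kappa\Delta$.

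By Lemma 2.1, one of the $N$ distances $\operatorname{dist}(\bar y,C_i)$ exceeds $\kappa\Delta$. Hence, for some $\tau=\kappa\Delta(3M)^{-k}$ with $1\le k\le N$, none of them lies in $(\tau,3M\tau]$. Call $C_i$ far if its distance exceeds $3M\tau$. At least one set is far, and $\epsilon R\le\nu\tau$.

We first show that a projection onto a far set $C$ strictly decreases $W\circ\nabla f$ at every $y\in\mathbb B(\bar y,M\tau)$. Since $y\in\mathbb B(z,2\Delta)$, Theorem 3.1 gives $y^+=\Pi_Cy\in\mathbb B(z,R)$. Also $\|y-y^+\|>2\tau$. By the choice of $\mathcal A^*$, the vector $w=\nabla f(y)-\nabla f(y^+)$ is a positive combination of vectors $a\in\mathcal A^*\cap N_C(y^+)$ lying in one closed orthant.

If $\nabla f(y')$ lies on the segment from $\nabla f(y^+)$ to $\nabla f(y)$, then $y'$ lies coordinatewise between $y^+$ and $y$. So each of these vectors $a$ satisfies
$$\langle a,y'-z\rangle\ge-\delta+\sum_j|a_j|\,|y'_j-y_j^+|.$$
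By Lemma 3.2(ii), $\langle a,r\rangle\ge0$ for all slopes $r$ active on the segment. Choose $j$ with $|y_j-y_j^+|>2\tau$ and one of the vectors $a$ with $a_j\ne0$. For $y'$ near $y$, the right side exceeds $2\nu\tau-\delta>\epsilon R$. Lemma 3.2(i) then gives $\langle a,r\rangle>0$.

Thus $W$ is nondecreasing along the segment and strictly increasing near its end, so $W(\nabla f(y))>W(\nabla f(y^+))$. By compactness, this difference is at least some $\gamma>0$ for all such $y$ and all far sets.

Now let $y_n\in\mathbb B(\bar y,\tau)$. By Theorem 3.1, all later iterates and their projections lie in $\mathbb B(z,R)$. By Lemma 3.2(iv) and convexity, $W(\nabla f(y_m))$ is nonincreasing for $m\ge n$. Theorem 3.1 also keeps the iterates in $\mathbb B(\bar y,M\tau)$ until a far set is next used. That step lowers $W$ by at least $(1-\bar\beta)\gamma$.

Under either hypothesis on the indices, there are infinitely many distinct steps of this kind. This contradicts the boundedness of $W\circ\nabla f$ on $\mathbb B(z,R)$. ∎

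**Theorem 3.2.** Assume (C1)–(C3) and $\sup_n\beta_n<1$. There is $M_2$, depending only on $\mathcal A$ and $N$, such that the sequence of Algorithm 3.1 has the following properties.

(i) If $\alpha_n=0$ for all $n$ and every index is used infinitely often, then $\limsup_n\|x_n-z\|\le M_2\delta$ for some $z\in\Xi$.

(ii) If the indices are used cyclically, $u_n\to u$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then
$$\limsup_n\|x_n-\Pi_\Xi u\|\le M_2\delta.$$

*Proof.* Put $\sigma=\sigma(1/(4M))$ and $M_2=\max\{MM_1,M_1/\sigma\}$. The sequence is bounded by Theorem 3.1.

(i) By Lemma 3.3, a cluster point lies within $M_1\delta$ of some $z\in\Xi$. For each $\rho>M_1\delta$, the sequence therefore enters $\mathbb B(z,\rho)$. By Theorem 3.1, it stays in $\mathbb B(z,M\rho)$ afterwards.

(ii) We use two claims.

**Claim 1.** $\limsup_n\operatorname{dist}(x_n,\Xi)\le MM_1\delta$.

Let $y_0=\lim_kx_{n_k}$ be a cluster point. Pass to a subsequence on which $n_k$ is constant modulo $N$, and on which $x_{n_k+m}$ and $\beta_{n_k+m}$ converge for every $m\in\mathbb Z$. The limits $y_m$ form a bounded two-sided cyclic orbit without anchors.

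Apply Lemma 3.3 to a cluster point of $y_m$ as $m\to-\infty$. This point is within $M_1\delta$ of some $z'\in\Xi$. As in (i), it follows that $\|y_0-z'\|\le MM_1\delta$.

**Claim 2.** With $z=\Pi_\Xi u$, the number $L=\limsup_n\|x_n-z\|$ is at most $M_2\delta$.

Suppose not. Take $W$ from Lemma 3.2 with $\epsilon=1/(4M)$ and $R=2ML$, and write $\theta_n=\nabla f(x_n)$. Since $\sigma R>MM_1\delta$, for large $n$ we have $x_n\in\mathbb B(z,2L)$ and $\operatorname{dist}(x_n,\Xi)\le\sigma R$. Theorem 3.1, Lemma 3.2(iv) and convexity give $W(\nabla f(v_n))\le W(\theta_n)$.

Let $r$ be active at $\theta_{n+1}$. By Step 2,
$$W(\theta_{n+1})\le W(\theta_n)+\frac{\alpha_n}{1-\alpha_n}\langle r,\nabla f(u_n)-\theta_{n+1}\rangle.\tag{3.6}$$

By (2.1), $\nabla f(u)-\nabla f(z)$ is a nonnegative combination of vectors $a\in\mathcal A\cap N_\Xi(z)$. These satisfy $\langle a,x_{n+1}-z\rangle\le\operatorname{dist}(x_{n+1},\Xi)\le\sigma R$. Lemma 3.2(ii), applied to $-a$, therefore gives
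$$\langle r,\nabla f(u)-\nabla f(z)\rangle\le0.$$

If $r_j\ne0$, the same lemma shows that $(x_{n+1}-z)_j$ has the sign of $r_j$ and absolute value greater than $\sigma R$. There are finitely many slopes, and each $f_j'$ is strictly increasing. Hence there is $\gamma>0$ such that
$$\langle r,\theta_{n+1}-\nabla f(z)\rangle\ge2\gamma\qquad\text{whenever }r\ne0.$$

Since $u_n\to u$, (3.6) shows that $W(\theta_n)$ is eventually nonincreasing, and that it drops by at least $\gamma\alpha_n$ whenever $r\ne0$. As $\sum_n\alpha_n=\infty$, the slope $0$ is active at some large time. From then on $W(\theta_n)=\min W$, and Lemma 3.2(i) gives $\|x_n-z\|<\epsilon R=L/2$. This contradicts the definition of $L$. ∎

**Remark 3.1.** Estimate (3.5) also holds, with the same $M$, for separable kernels defined on a product of open intervals, provided that the anchors, iterates and projections lie in that product. The Boltzmann–Shannon entropy is an example.

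Indeed, a finite part of the run involves only finitely many points. Change each $f_j'$ outside a compact interval containing their $j$-th coordinates, so that it becomes continuous and strictly increasing on $\mathbb R$. By (2.1), this part of the run is unchanged.

Taking the kernels of weighted $\ell_p$ spaces, we obtain the following statement for the method from which we started.

**Corollary 3.1.** Let $f(x)=\sum_jw_j|x_j|^p/p$ with $1<p<\infty$ and $w_j>0$. Under (C2), the sequence of Algorithm 1.1 is bounded and satisfies (3.5). If also (C3) holds, $\sup_n\beta_n<1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then $\limsup_n\|x_n-\Pi_\Xi u\|\le M_2\delta$. The constants depend neither on $p$ nor on the weights.

## 4. Examples

The first example shows that separability cannot simply be omitted, even if the bound is allowed to depend on the kernel.

**Example 4.1.** In $\mathbb R^2$, let $a_0=e_1$, $a_1=e_2$, $a_2=-e_1$ and $a_3=-e_2$, with indices taken modulo $4$. Put
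$$\varphi_i(\theta)=e^{\langle a_{i-1},\theta\rangle}+\langle a_i,\theta\rangle,\qquad\Phi(\theta)=\log\sum_{i=0}^3e^{\varphi_i(\theta)},\qquad p_i=e^{\varphi_i-\Phi}.$$
The function $\Phi$ is real analytic and grows faster than linearly. Its Hessian dominates $\sum_ip_i\nabla^2\varphi_i$, which is positive definite. Hence its conjugate $f$ is a real analytic, strictly convex, supercoercive kernel on $\mathbb R^2$, with $\nabla f=(\nabla\Phi)^{-1}$.

Start at $x=0$, where $\nabla f(0)=0$ by symmetry. Project cyclically onto the four lines $C_i=\{x:\langle a_i,x\rangle=2\}$.

By (2.1), the projection onto $C_1$ keeps the first coordinate $s$ of $\theta=\nabla f(x)$. It replaces the second by the solution $\Psi(s)$ of $\partial_2\Phi(s,\Psi(s))=2$. At the point $(s,s)$ we have $p_2\le p_2/p_1=e^{-2s}$. So, for $s\ge0$,
$$\partial_2\Phi(s,s)<p_1+p_2e^s<1+e^{-s}\le2.$$
Thus the continuous function $\Psi$ satisfies $\Psi(s)>s$ on $[0,\infty)$.

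The function $\Phi$ is invariant under quarter turns. If $\theta_n$ is the gradient after $n$ projections, then $s_n=\langle a_n,\theta_n\rangle$ therefore satisfies $s_0=0$ and $s_{n+1}=\Psi(s_n)$. Hence $s_n\to\infty$, and the iterates are unbounded.

The second example applies the same Lyapunov functions in continuous time.

**Example 4.2.** Consider a finite directed graph with distinct vertices $y\in\mathbb R^d$ in which every edge lies on a directed cycle. This is a weakly reversible reaction network. Let $\gamma_1,\dots,\gamma_d$ be increasing bijections of $(0,\infty)$, and let the measurable rates $k_{y\to y'}(t)$ take values in $[1/k,k]$. Consider
$$\dot\theta=\sum_{y\to y'}k_{y\to y'}(t)\prod_j\gamma_j(\theta_j)^{y_j}\,(y'-y).\tag{4.1}$$
Kinetics of this form were studied by Sontag [14]; mass action is the case $\gamma_j(s)=s$. Put $x_j=\log\gamma_j(\theta_j)$.

*There are $M'$ and $\rho_0$, depending only on the graph and on $k$, such that every locally absolutely continuous positive solution of (4.1) on an interval $[0,T)$ satisfies*
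$$\|x(t)\|\le M'\max\{\|x(0)\|,\rho_0\}.$$
*In particular, the solution stays in a compact subset of $(0,\infty)^d$.*

*Proof.* Let $f_j'(t)=\gamma_j^{-1}(e^t)$, so that $\theta=\nabla f(x)$. The rate of an edge with source $y$ is then $k_{y\to y'}(t)e^{\langle y,x\rangle}$. Let $\mathcal A$ consist of the normalized differences of distinct vertices, and let $m$ be the number of edges. Choose $\rho_0>0$ with $e^{\rho_0\|y-y'\|_1}\ge mk^2$ for all vertices $y\ne y'$. Apply Lemma 3.2 with $\epsilon=1/2$, $z=0$ and $\sigma R=\max\{\|x(0)\|,\rho_0\}$.

Let $x\in\mathbb B(0,R)$ and let $r$ be active at $\theta$. For $\tau\in\mathbb R$, divide the vertices according to whether $\langle r,y\rangle>\tau$. If an edge crosses this cut upwards, then some edge crosses it downwards, because every edge lies on a cycle.

If $y_1$ is the source of an upward edge and $y_2$ that of a downward edge, then $\langle r,y_2-y_1\rangle>0$. By Lemma 3.2(ii), $\langle x,y_2-y_1\rangle>\rho_0\|y_2-y_1\|_1$. So the rate of one downward edge is at least the total rate of all upward edges. Integrating the net upward rate over $\tau$ gives $\langle r,\dot\theta\rangle\le0$.

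For almost every $t$, the derivative of $W(\theta(t))$ equals $\langle r,\dot\theta(t)\rangle$ for any active $r$. Hence $W(\theta(t))$ keeps its initial value $\min W$ as long as $x(t)\in\mathbb B(0,R)$. During that time $\|x(t)\|<R/2$, so by continuity $x(t)$ never leaves the ball. Take $M'=1/(2\sigma)$. ∎

## 5. Conclusions

For separable kernels and polyhedral constraints in $\mathbb R^d$, boundedness of Bregman projection methods does not require a common point, and the bound is determined by the normals alone. Small errors in the constraints cause proportionally small errors in the solution selected by the cyclic Halpern–Mann method, uniformly over all such kernels. For nonseparable kernels, boundedness can fail already in the plane.

The proof of Lemma 3.1 gives no numerical value for the constants. It remains open to find explicit bounds in terms of the normals, and to characterize the nonseparable kernels for which all products of projections onto finitely many polyhedra are bounded.
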